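# Spatially-Coupled Network RNA Velocities: A Short Proof of the Stability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network RNA velocity models track unspliced and spliced RNA in cells whose genes regulate one another and which communicate over a graph. For undirected graphs, Hou, Raginsky, Pandey and Milenkovic proved that the squared Euclidean distance to equilibrium is a strict global Lyapunov function. They assume uniform repression, two inequalities on the kinetic rates, and a spectral radius bound. We give a short, self-contained proof with the same constants. It starts from the observation that uniform repression excludes all activators in their model, which makes the required Lipschitz bound immediate. A single inequality between two trajectories then gives the existence of the equilibrium, its uniqueness, its stability and the Lyapunov property. No Jacobian estimate, Brouwer argument or Lyapunov stability theorem is needed. The proof also removes the spectral radius assumption and gives an exponential rate that is independent of the coupling.

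## 1 Introduction and Problem Formulation

RNA velocity predicts the near future of a cell from the balance between its unspliced RNA $u$ and its spliced RNA $s$ [1]. For one gene with transcription, splicing and degradation rates $\alpha,\beta,\gamma$, the underlying equations are

$$
\dot u=\alpha-\beta u,\qquad \dot s=\beta u-\gamma s,
$$

and the velocity is $\dot s$. Velocyto [1] fits these equations near a steady state, while scVelo [2] also fits their transients.

Hou, Raginsky, Pandey and Milenkovic [3] added two networks to this description: a gene regulatory network (GRN) inside each cell, and a communication graph between cells. For cells $i=1,\dots,n_c$ and genes $g=1,\dots,n_g$, their model is

$$
\begin{aligned}
\dot u_i^g&=\alpha_i^gR_g(s_i)-\beta_i^gu_i^g,\\
\dot s_i^g&=\beta_i^gu_i^g-\gamma_i^gs_i^g+c\sum_{j=1}^{n_c}A_{ij}(s_j^g-s_i^g),
\end{aligned}
\qquad
R_g(s):=\frac{\kappa+[W^+s]_g}{\kappa+[W^-s]_g}.
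\tag{1}
$$

Here $s_i=[s_i^1,\dots,s_i^{n_g}]^\top$, and the state lies in the nonnegative orthant. The matrices $W^+$ and $W^-$ hold the activation and repression weights.

We keep the standing assumptions of [3]. The numbers $\kappa,\beta_i^g,\gamma_i^g$ are positive, the numbers $c,\alpha_i^g,A_{ij},W^\pm_{gq}$ are nonnegative, and no gene both activates and represses the same target:

$$
W^+_{gq}W^-_{gq}=0\qquad\text{for all }g,q.
\tag{2}
$$

The cell graph is undirected, so $A=A^\top$. This symmetry is invoked explicitly in the proof in [3], and Section 3.2 shows that it cannot simply be omitted.

Our goal is a simpler proof of the main stability theorem for (1), namely [3, Theorem 3.2], together with its single-cell version [3, Theorem 2.2]. The only earlier proof we know is the original one. It constructs an equilibrium by applying Brouwer's theorem to a box obtained from a spectral radius bound. It then bounds the Jacobian of $R$ by maximizing an auxiliary rational function, estimates the derivative of a quadratic function, and applies Lyapunov's theorem for nonnegative systems.

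Two changes remove most of these steps. First, the repression hypothesis of the theorem forces $W^+=0$, a fact not noted in [3]. The only nonlinearity left is the scalar function $r\mapsto\kappa/(\kappa+r)$. Second, we apply the quadratic estimate of [3] to two arbitrary states, before an equilibrium is known to exist. Comparing a trajectory with its own time shift then shows that its velocity is integrable, and its limit is the equilibrium.

The second device is classical in contraction theory, which goes back to Krasovskii and Demidovich; see Lohmiller and Slotine [4] and the tutorial [5]. The exponential decay of the velocity is the subject of a note by Coogan and Arcak [6]. Aminzare and Sontag [7] showed that diffusion preserves contraction. We prove the few facts we need from this theory directly.

The closest recent work is by Sontag [8], who proves global stability of Michaelis–Menten networks in the Thompson metric and allows repression functions of the form above. His Lyapunov function is logarithmic, so that result does not give the decrease of the quadratic function asserted in [3]. His strict gain hypothesis also excludes purely linear equations such as the second line of (1).

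Section 2 treats the regulation function and the single-cell model. Section 3 states the main theorem and discusses its assumptions. The proofs are in the Supplementary Information (SI), where Sections B.1 and B.2 contain the entire proof of the main theorem.

## 2 Equilibria and Stability of GRN-Driven RNA Velocity Models

We begin with one cell and drop the index $i$. Write $R=[R_1,\dots,R_{n_g}]^\top$, $\alpha=\operatorname{diag}(\alpha^1,\dots,\alpha^{n_g})$ and $c_1:=\max_{g,q}\max(W^+_{gq},W^-_{gq})$. The *uniform repression* hypothesis of [3] asks for a $\delta>0$ such that

$$
\min_g\,[W^-s]_g\ge\delta\|s\|_1\qquad\text{for all }s\in\mathbb R^{n_g}_+.
\tag{3}
$$

**Lemma 2.1.** *Conditions (2) and (3) imply $W^+=0$. Whenever $W^+=0$, the formula $R_g(s)=\kappa/(\kappa+|[W^-s]_g|)$ extends $R$ to a positive function on all of $\mathbb R^{n_g}$, and*

$$
\|\alpha(R(s)-R(\hat s))\|_2\le\frac{\sqrt{n_g}\,c_1}{\kappa}\,\|\alpha\|_F\,\|s-\hat s\|_2
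\qquad\text{for all }s,\hat s\in\mathbb R^{n_g}.
$$

In biological terms, (3) says that every gene represses every gene, so (2) leaves no room for activation.

The stability conditions of [3] are expressed through the constant

$$
m(\delta):=\max\left(\frac{c_1}{\kappa},\ \frac{c_1^3}{4\delta\kappa(c_1-\delta)}\right).
$$

Condition (3) implies $\delta\le c_1$. Whenever $m(\delta)$ appears we take $\delta<c_1$, so that it is defined. The single-cell criterion is the following.

**Theorem 2.1.** *Consider (1) with $n_c=1$ under the standing assumptions. Assume (3), and set $\epsilon:=\frac12n_g\,m(\delta)\|\alpha\|_{\rm op}$. Suppose that*

$$
\beta^g>\epsilon,\qquad \gamma^g>\epsilon+\frac{(\beta^g)^2}{4(\beta^g-\epsilon)}\qquad\text{for all }g.
$$

*Then there is exactly one nonnegative equilibrium $(u^*,s^*)$, and it is globally asymptotically stable on the nonnegative orthant. The function $V=\frac12\|u-u^*\|_2^2+\frac12\|s-s^*\|_2^2$ satisfies $\dot V<0$ at every other nonnegative state.*

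This is [3, Theorem 2.2] without its spectral radius assumption. We obtain it as a special case of the coupled result.

## 3 Spatially-Coupled GRN-Driven RNA Velocity Models

### 3.1 Equilibria and Stability Analysis

We now allow any number of cells. Let $x=(u,s)\in\mathbb R^{2n_cn_g}$ be the full state, and let $\alpha_i=\operatorname{diag}(\alpha_i^1,\dots,\alpha_i^{n_g})$.

**Theorem 3.1.** *Consider (1) under the standing assumptions. For each cell $i$, suppose that (3) holds with a constant $\delta_i>0$, and set*

$$
\omega_i:=\sqrt{n_g}\,m(\delta_i),\qquad \epsilon_i:=\tfrac12\,\omega_i\|\alpha_i\|_F .
$$

*Suppose that*

$$
\beta_i^g>\epsilon_i,\qquad
\gamma_i^g>\epsilon_i+\frac{(\beta_i^g)^2}{4(\beta_i^g-\epsilon_i)}
\qquad\text{for all }i,g.
\tag{4}
$$

*Then every solution with $x(0)\ge0$ exists and is nonnegative for all $t\ge0$, and there is exactly one nonnegative equilibrium $x^*$. There is a $\mu>0$, independent of $c$ and $A$, such that $V(x):=\frac12\|x-x^*\|_2^2$ satisfies*

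$$
\dot V(x)\le-2\mu V(x)<0\qquad\text{for all }x\ge0,\ x\ne x^*.
$$

*Moreover, $\|x(t)-x^*\|_2\le e^{-\mu t}\|x(0)-x^*\|_2$ for every such solution. In particular, $x^*$ is globally asymptotically stable on the nonnegative orthant.*

Theorem 3.1 contains all the conclusions of [3, Theorem 3.2]. That theorem additionally assumes $\rho(\Lambda)<1$, where

$$
\Lambda=\kappa^{-1}\operatorname{diag}_i(\gamma_i^{-1}\alpha_iW^+)+c\,(A\otimes I_{n_g})\operatorname{diag}_i(\gamma_i^{-1}),
\qquad \gamma_i=\operatorname{diag}(\gamma_i^1,\dots,\gamma_i^{n_g}).
$$

As soon as the graph has an edge, this assumption bounds the coupling strength $c$ from above. Theorem 3.1 holds for every $c\ge0$. The rate given by the proof is

$$
\mu=\min_{i,g}\left\{\frac{\beta_i^g+\gamma_i^g-\sqrt{(\beta_i^g-\gamma_i^g)^2+(\beta_i^g)^2}}{2}-\epsilon_i\right\}.
$$

The separate existence results [3, Theorems 2.1 and 3.1] also concern parameters outside the stability criterion. We do not use them, and we do not treat those parameters.

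### 3.2 Role of the Assumptions

Nothing in this subsection is needed for Theorem 3.1.

*Uniform repression.* The proof uses (3) only to obtain $W^+=0$, and it uses $m(\delta_i)$ only through the bound $m(\delta_i)\ge c_1/\kappa$. The conclusions therefore hold for any network with $W^+=0$, however sparse, provided that (4) holds with $\epsilon_i=\sqrt{n_g}\,c_1\|\alpha_i\|_F/(2\kappa)$.

*Exclusive regulation.* One may enlarge the model by dropping (2), so that activators can coexist with (3). The same proof applies once Lemma 2.1 is replaced by the following estimate. Its constant is the one in [3], which we obtain from the arithmetic–geometric mean inequality.

**Lemma 3.1.** *Let $W^\pm$ be nonnegative matrices, not necessarily satisfying (2), and let (3) hold with $0<\delta<c_1$. Then*

$$
|R_g(s)-R_g(\hat s)|\le\sqrt{n_g}\,m(\delta)\,\|s-\hat s\|_2\qquad\text{for all }s,\hat s\ge0\text{ and all }g.
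$$

*Consequently, Theorems 2.1 and 3.1 remain true without (2).*

*Symmetry.* For directed graphs, the conclusion $\dot V<0$ can fail even when $\rho(\Lambda)=0$. Take two cells and one gene, with $W^+=0$, $W^-=\kappa=\alpha_i=\beta_i=1$, $\gamma_i=2$ and $\delta_i=\frac12$. Let $A_{12}=1$ be the only nonzero entry of $A$. Then $\epsilon_i=\frac12$, condition (4) holds, and $\Lambda$ is nilpotent. An equilibrium is given by $s_i^*=(\sqrt3-1)/2$ and $u_i^*=2s_i^*$. At $u=u^*$ and $s=s^*+(1,2)$ we have $\dot V=c-10$, which is positive for $c>10$.

## 4 Conclusion

For undirected cell graphs under uniform repression, the rate conditions of [3] make any two trajectories of (1) approach each other exponentially. This one fact produces the equilibrium and establishes its uniqueness, its stability and the Lyapunov property, for any coupling strength. The proof also shows that, under (2), the criterion concerns only networks without activators. A criterion for networks that mix activating and repressing edges would need a replacement for (3).

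---

# Supplementary Information

## A Dynamical systems background

For a system $\dot x=f(x)$, we write $\dot V(x)=\nabla V(x)^\top f(x)$. An equilibrium $x^*\ge0$ is *globally asymptotically stable on the nonnegative orthant* if it is Lyapunov stable with respect to nonnegative initial states and attracts every solution that starts in the orthant.

We quote only the Picard–Lindelöf theorem: if $f:\mathbb R^n\to\mathbb R^n$ is globally Lipschitz, then each initial state determines a unique $C^1$ solution, defined for all time.

## B Omitted proofs

### B.1 Proof of Lemma 2.1

Taking $s$ in (3) to be the $q$th coordinate vector gives $W^-_{gq}\ge\delta>0$ for all $g,q$. By (2), $W^+=0$.

When $W^+=0$, the stated extension is positive and agrees with $R$ on the orthant. For real $a,b$,

$$
\left|\frac{\kappa}{\kappa+|a|}-\frac{\kappa}{\kappa+|b|}\right|
=\frac{\kappa\,\big||a|-|b|\big|}{(\kappa+|a|)(\kappa+|b|)}\le\frac{|a-b|}{\kappa}.
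$$

Each row of $W^-$ has Euclidean norm at most $\sqrt{n_g}\,c_1$, so $|R_g(s)-R_g(\hat s)|\le\sqrt{n_g}\,c_1\|s-\hat s\|_2/\kappa$. Multiply by $\alpha^g$, square, and sum over $g$. ∎

### B.2 Proof of Theorem 3.1

**Solutions.** Extend $R$ as in Lemma 2.1. Write (1) as $\dot x=f(x)=Px+b(x)$, where $Px$ collects the linear terms and $b(x)\ge0$ collects the terms $\alpha_i^gR_g(s_i)$. The field $f$ is globally Lipschitz, so solutions exist for all time. The off-diagonal entries of $P$ are nonnegative. Taking $k$ large, we see that $e^{tP}=e^{-kt}e^{t(P+kI)}$ is entrywise nonnegative for $t\ge0$. Thus $x(0)\ge0$ implies

$$
x(t)=e^{tP}x(0)+\int_0^te^{(t-\tau)P}b(x(\tau))\,d\tau\ge0 .
$$

**The inequality.** Let $x=(u,s)$ and $\hat x=(\hat u,\hat s)$ be any two states, and put $y=u-\hat u$ and $z=s-\hat s$. By (1) and the symmetry of $A$,

$$
\begin{aligned}
(x-\hat x)^\top\big(f(x)-f(\hat x)\big)
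={}&\sum_iy_i^\top\alpha_i\big(R(s_i)-R(\hat s_i)\big)-\frac c2\sum_{i,j}A_{ij}\|z_i-z_j\|_2^2\\
&-\sum_{i,g}\Big[\beta_i^g(y_i^g)^2-\beta_i^gy_i^gz_i^g+\gamma_i^g(z_i^g)^2\Big].
\end{aligned}
$$

Since $\omega_i\ge\sqrt{n_g}\,c_1/\kappa$, Lemma 2.1 bounds the $i$th term of the first sum by $2\epsilon_i\|y_i\|_2\|z_i\|_2\le\epsilon_i(\|y_i\|_2^2+\|z_i\|_2^2)$. The coupling term is nonpositive. Hence the right-hand side is at most

$$
-\sum_{i,g}\Big[(\beta_i^g-\epsilon_i)(y_i^g)^2-\beta_i^gy_i^gz_i^g+(\gamma_i^g-\epsilon_i)(z_i^g)^2\Big].
$$

Condition (4) says exactly that each bracket has a positive leading coefficient and a negative discriminant. Each is therefore a positive definite form in two variables. If $\mu>0$ is the least eigenvalue among these finitely many forms, then

$$
(x-\hat x)^\top\big(f(x)-f(\hat x)\big)\le-\mu\|x-\hat x\|_2^2 .
\tag{5}
$$

**The equilibrium.** By (5), the quantity $e^{2\mu t}\|x(t)-\hat x(t)\|_2^2$ is nonincreasing for any two solutions. Therefore

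$$
\|x(t)-\hat x(t)\|_2\le e^{-\mu t}\|x(0)-\hat x(0)\|_2\qquad(t\ge0).
\tag{6}
$$

Fix a nonnegative solution $x(t)$ and take $\hat x(t)=x(t+h)$. Dividing (6) by $h$ and letting $h\downarrow0$ gives $\|\dot x(t)\|_2\le e^{-\mu t}\|\dot x(0)\|_2$. So $\dot x$ is integrable on $[0,\infty)$, and $x(t)$ converges to some $x^*\ge0$. By continuity, $f(x^*)=\lim_{t\to\infty}\dot x(t)=0$.

Now take $\hat x=x^*$. Inequality (5) becomes $\dot V\le-2\mu V$. Inequality (6) becomes the claimed exponential estimate, which gives Lyapunov stability and global attraction, and excludes any other equilibrium. ∎

### B.3 Proof of Theorem 2.1

Let $n_c=1$ and $\delta_1=\delta$. Since $\|\alpha\|_F\le\sqrt{n_g}\,\|\alpha\|_{\rm op}$, we have $\epsilon_1\le\epsilon$. The inequalities in (4) remain true when $\epsilon$ is replaced by the smaller number $\epsilon_1$, so Theorem 3.1 applies. ∎

### B.4 Proof of Lemma 3.1

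Fix $g$. Let $N,D$ be the numerator and denominator of $R_g(s)$ in (1), and let $\hat N,\hat D$ be those of $R_g(\hat s)$. After exchanging $s$ and $\hat s$ if necessary, we have $\kappa\le D\le\hat D$. As in the incremental gain computation of [3, Section 2],

$$
R_g(\hat s)-R_g(s)=\sum_q\frac{W^+_{gq}-(N/D)\,W^-_{gq}}{\hat D}\,(\hat s^q-s^q).
$$

Each coefficient is a difference of two nonnegative numbers, so its absolute value is at most $\max(c_1/\kappa,\ c_1N/D^2)$.

Put $\theta=\delta/c_1\in(0,1)$. By (3), $W^-_{gq}\ge\delta\ge\theta W^+_{gq}$, and hence

$$
D^2\ge\big(\theta N+(1-\theta)\kappa\big)^2\ge4\theta(1-\theta)\kappa N .
$$

This gives $c_1N/D^2\le c_1^3/(4\delta\kappa(c_1-\delta))$. Every coefficient is thus at most $m(\delta)$ in absolute value, and the Cauchy–Schwarz inequality gives the stated bound.

Finally, extend $R$ to $\mathbb R^{n_g}$ by $s\mapsto R(|s^1|,\dots,|s^{n_g}|)$. The extension is positive and satisfies $\|\alpha_i(R(s)-R(\hat s))\|_2\le2\epsilon_i\|s-\hat s\|_2$. These are the only properties of $R$ used in Section B.2, so Sections B.2 and B.3 apply without (2). ∎
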